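# A SHARP PROBABILITY THRESHOLD FOR MINIMIZING POINTWISE ACCURATE CONVEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each step of the stochastic augmented Lagrangian method minimizes a random model of a convex program. We study this step for convex models on a convex body in $\mathbb R^n$ that, at each fixed point, are $\delta$-accurate with probability at least $1-\gamma$ and have arbitrary error otherwise. For $\delta>0$ and $t>1$, we prove that the minimum of such a model lies $t\delta$ or more below the true minimum with probability at most $2(n+1)\big(\frac{t+1}{t-1}\big)^n\gamma$. An example shows that the base of the exponential cannot be lowered. The best factor in front of $\gamma$ tends to exactly $2n+1$ as $t\to\infty$. As a consequence, methods that see independent models only through their dual functions can approximate the multiplier step, with an error constant independent of the problem, if and only if $\gamma<1/(2n+2)$. No moment, Lipschitz constant or diameter enters the bounds.

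*Mathematics subject classification:* 52A41, 90C15, 90C25.

*Key words:* Stochastic convex optimization, Random models, Augmented Lagrangian method, Exploratory distribution, Lower bound.

## 1. Introduction

This paper concerns the convex program

$$\min_{x\in X_0}\ f(x)\quad\text{s.t.}\quad G(x)=(g_1(x),\dots,g_p(x))\le0. \tag{1.1}$$

Here $X_0\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior, and $f,g_1,\dots,g_p$ are continuous and convex on $X_0$. These functions are available only through random models $(\hat f,\hat G)$. The augmented Lagrangian with parameter $r>0$ is

$$\mathcal L_r(x,\lambda)=f(x)+\frac1{2r}\Big[\big\|[\lambda+rG(x)]_+\big\|^2-\|\lambda\|^2\Big].$$

Given a multiplier $\lambda$, the stochastic augmented Lagrangian method (SALM) of Wang and Zhang [14] draws a model, forms its augmented Lagrangian $\hat{\mathcal L}_r$, and computes

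$$\hat x^+\in\operatorname{argmin}_{x\in X_0}\hat{\mathcal L}_r(x,\lambda),\qquad \hat\lambda^+=[\lambda+r\hat G(\hat x^+)]_+ . \tag{1.2}$$

As in trust-region methods with random models [2, 5], the analysis in [14] assumes that, with a sufficiently high but fixed probability, the model is accurate at all points simultaneously. The noise settings in [14, Section 4] give information about one point at a time, through Chebyshev's inequality or a failure probability attached to each $x$. Pointwise accuracy does not imply simultaneous accuracy, however small its positive failure probability is (Remark 3.1). We therefore ask whether it still controls the step (1.2), and how high the fixed probability has to be.

Bounds for sample average approximation, such as [7, 10, 11], rely on moment conditions. The results closest to our question come from bandit optimization. Bubeck and Eldan [4] consider a nonnegative 1-Lipschitz convex function $f$ on a body of diameter at most one. For $\varepsilon>0$ they construct a probability measure with the following property: every 1-Lipschitz convex $g$ with $\min g<-\varepsilon$ satisfies

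$$|f-g|>\frac{c\max\{\varepsilon,f\}}{n^{7.5}\log(1+n/\varepsilon)}\quad\text{on a set of measure at least}\quad\frac{c}{n^3\log(1+n/\varepsilon)}. \tag{1.3}$$

Lattimore [9] improved the dependence on $n$ in a mean-square form of this statement, and the resulting regret bound was recently improved in [1]. Mean-square estimates do not apply to models whose failures have arbitrary size. Our proof takes from [4, 9] the idea of comparing two functions along rays from the minimizer of one of them. It combines this idea with a change of density known from $\ell_1$ sampling [6, 8].

Our hypotheses on the models are the following.

- Every realization of $\hat f,\hat g_1,\dots,\hat g_p$ is continuous and convex on $X_0$.
- At each fixed point, the error exceeds $\delta$ with probability at most $\gamma$. The tolerance $\delta$ is fixed before the model is drawn, whereas in [14] it depends on the resulting step.

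The errors may be biased and need not have any moment. Under these hypotheses, with $\delta>0$, we obtain the following results.

- Let $t>1$ and $\rho=(t+1)/(t-1)$. Let $K_n(t)$ be the best constant in the inequality $\mathbb P(\min\hat f\le\min f-t\delta)\le K_n(t)\gamma$. Theorems 3.2 and 4.1 give
$$\max\Big\{2n+1,\ \frac{\rho^n}{\sqrt{12(n+1)}}\Big\}\le K_n(t)\le2(n+1)\rho^n,\qquad \lim_{t\to\infty}K_n(t)=2n+1.$$
- In (1.3), the two bounds can be replaced by $(f+\varepsilon)/(2n+1)$ and $1/(2e(n+1))$, without the Lipschitz and diameter assumptions (Remark 3.2).
- Methods that see independent models only through their dual functions can attain a problem-independent error constant exactly when $\gamma<1/(2n+2)$ (Theorem 5.3). Below this threshold, the multipliers of a quantile variant of SALM converge almost surely, provided a dual solution exists and the tolerances and batch sizes satisfy summability conditions (Corollary 5.1).

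Section 2 reduces the accuracy of the step to two inequalities for the dual function. Section 3 proves the upper bounds, and Section 4 constructs the examples. Section 5 determines the threshold, and Section 6 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $[\cdot]_+$ is the componentwise positive part. Minima of functions of $x$ are taken over $X_0$. A random convex function has continuous convex realizations and is measurable at each point, hence jointly measurable. A hat marks a quantity computed from a model. Throughout, $t>1$ and $\rho=(t+1)/(t-1)$.

## 2. The Dual Problem and the Multiplier Step

For $z\in\mathbb R^p_+$ and $\lambda\in\mathbb R^p$, let

$$\mathcal L(x,z)=f(x)+z^TG(x),\qquad\phi_0(z)=\min_x\mathcal L(x,z),\qquad\phi_r(\lambda)=\min_x\mathcal L_r(x,\lambda).$$

Fix $\lambda$ and a minimizer $x^+$ of $\mathcal L_r(\cdot,\lambda)$, and put $\lambda^+=[\lambda+rG(x^+)]_+$. The exact step is a proximal step on the dual problem [12], [14, Proposition 2.1]. Precisely,

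$$\phi_r(\lambda)=\max_{z\ge0}\Big\{\mathcal L(x^+,z)-\frac{\|z-\lambda\|^2}{2r}\Big\}=\max_{z\ge0}\Big\{\phi_0(z)-\frac{\|z-\lambda\|^2}{2r}\Big\}, \tag{2.1}$$

and both maxima are attained at $\lambda^+$. The same holds for each convex model. We write

$$\delta_+=(1+\|\lambda^+\|)\delta.$$

The next proposition shows that an approximate dual function needs a lower bound at only one multiplier.

**Proposition 2.1.** *Let $\psi:\mathbb R^p_+\to\mathbb R$ be continuous and satisfy*

$$\psi(z)\le\mathcal L(x^+,z)+(1+\|z\|)\delta\quad\text{for all }z\ge0, \tag{2.2}$$

$$\psi(\lambda^+)\ge\phi_0(\lambda^+)-t\delta_+. \tag{2.3}$$

*Then $\psi(z)-\|z-\lambda\|^2/(2r)$ attains its maximum $\tilde\phi$ on $\mathbb R^p_+$, and every maximizer $\tilde\lambda$ satisfies*

$$-t\delta_+\le\tilde\phi-\phi_r(\lambda)\le\delta_++\frac{r\delta^2}2,\qquad\|\tilde\lambda-\lambda^+\|\le2r\delta+\sqrt{2r(t+1)\delta_+}. \tag{2.4}$$

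*Proof.* By (2.2) the function tends to $-\infty$ at infinity, so the maximum is attained. Taking $z=\lambda^+$ and using (2.1) and (2.3) gives $\tilde\phi\ge\phi_r(\lambda)-t\delta_+$.

Let $d=\|\tilde\lambda-\lambda^+\|$. The first function maximized in (2.1) is strongly concave with modulus $1/r$. Hence (2.2) gives

$$\tilde\phi\le\phi_r(\lambda)-\frac{d^2}{2r}+\delta_++\delta d\le\phi_r(\lambda)+\delta_++\frac{r\delta^2}2.$$

Comparing the middle expression with the lower bound yields $d^2-2r\delta d\le2r(t+1)\delta_+$. This implies the bound on $d$. □

## 3. Accuracy Analysis

Condition (2.2) depends only on the model at $x^+$. Condition (2.3) concerns the minimum of a random convex function and is the main subject of this section.

**Definition 3.1.** *A random convex model $(\hat f,\hat G)$ is pointwise $(\delta,\gamma)$-accurate if, for every $x\in X_0$,*

$$\mathbb P\big(\max\{|\hat f(x)-f(x)|,\ \|\hat G(x)-G(x)\|\}>\delta\big)\le\gamma.$$

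**Definition 3.2.** *$K_n(t)$ is the least constant $K$ such that*

$$\mathbb P\big(\min\hat\varphi\le\min\varphi-t\delta\big)\le K\sup_{x\in X_0}\mathbb P\big(|\hat\varphi(x)-\varphi(x)|>\delta\big)$$

*for all convex bodies $X_0\subset\mathbb R^n$, all $\delta>0$, all continuous convex $\varphi$ and all random convex $\hat\varphi$ on $X_0$.*

**Remark 3.1.** One cannot bound $K_n(t)$ by first proving uniform accuracy. Let $\varphi(x)=Hx^2$ on $[0,1]$. Divide the interval into $M$ equal parts, and replace $\varphi$ by its chord on a uniformly chosen part. The model is exact at each point with probability at least $1-1/M$. Its uniform error is always $H/(4M^2)$, and $H$ is arbitrary.

We shall construct one probability measure that detects every convex function whose minimum is too low. The first ingredient is standard; see [6, 8] for its use in sampling.

**Lemma 3.1.** *Let $\mu$ be a probability measure and let $V\subset L^1(\mu)$ be a subspace of dimension at most $d$. There is a probability measure $\pi$ such that*

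$$\int_B|v|\,d\mu\le d\,\|v\|_{L^1(\mu)}\,\pi(B)$$

*for all $v\in V$ and all measurable sets $B$.*

*Proof.* We may assume $\dim V=d\ge1$. By Auerbach's lemma, $V$ has a basis $b_1,\dots,b_d$ of unit vectors whose coordinate functionals have norm one. Thus $|v|\le\|v\|_{L^1(\mu)}\sum_i|b_i|$ almost everywhere. Let $\pi$ have density $d^{-1}\sum_i|b_i|$ with respect to $\mu$. □

Now let $u$ be positive, continuous and convex on $X_0$, and let $m\ge n$ be real. Let $\mu$ be the probability measure on $X_0$ with density $u^{-m}/Z$, where $Z$ is the normalizing constant. For $y\in X_0$, define

$$\Lambda_y(x)=n-m\frac{\langle\nabla u(x),x-y\rangle}{u(x)},\qquad a(y)=\int[\Lambda_y]_+\,d\mu. \tag{3.1}$$

The gradient exists almost everywhere. It is integrable, because the variation of $u$ along any line is at most $2\max u$. Since $\Lambda_y$ is affine in $y$, these functions span a subspace of $L^1(\mu)$ of dimension at most $n+1$.

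**Lemma 3.2.** *For every $y\in X_0$,*

$$a(y)>0,\qquad\|\Lambda_y\|_{L^1(\mu)}\le2a(y). \tag{3.2}$$

*Suppose that $w$ is continuous and convex on $X_0$ with $w(y)\le0$, and let $B=\{x\in X_0:|w(x)-u(x)|>u(x)/t\}$. Then*

$$\int_B[\Lambda_y]_+\,d\mu\ge\rho^{-m}a(y). \tag{3.3}$$

*If $m>n$, then also*

$$\mu(X_0\setminus B)\le\frac{1+m\log\rho}{m-n}\,a(y). \tag{3.4}$$

*Proof.* We use polar coordinates centered at $y$. Fix a unit vector $\omega$ whose ray meets $X_0$ in $\{y+s\omega:0\le s\le\tau\}$ with $\tau>0$. Write $u(s)$ and $w(s)$ for the restrictions to this ray, and put

$$q(s)=s^nu(s)^{-m},\qquad q^*=\max_{[0,\tau]}q.$$

The function $q$ is absolutely continuous. For almost every $(\omega,s)$,

$$q'(s)=\Lambda_y(y+s\omega)\,u(s)^{-m}s^{n-1}. \tag{3.5}$$

For $b>0$, the set $\{q\ge b\}=\{s:u(s)\le b^{-1/m}s^{n/m}\}$ is an interval, since $u$ is convex and $s^{n/m}$ is concave. Thus $q$ is nondecreasing up to a maximizer $s^*$ and nonincreasing afterwards. As $q(0)=0$ and $q\ge0$,

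$$\int_0^\tau[q']_+\,ds=q^*,\qquad\int_0^\tau|q'|\,ds\le2q^*.$$

Integrating over $\omega$ and using (3.5), we obtain $a(y)=Z^{-1}\int q^*\,d\omega$ and (3.2).

Let $S=\{s\in[0,\tau]:y+s\omega\notin B\}$. This set is compact, and $0\notin S$ because $w(y)\le0$. For $s_1\le s_2$ in $S$, convexity and $w(y)\le0$ give

$$\Big(1-\frac1t\Big)u(s_1)\le w(s_1)\le\frac{s_1}{s_2}w(s_2)\le\frac{s_1}{s_2}\Big(1+\frac1t\Big)u(s_2).$$

Therefore

$$q(s_2)\le\rho^m\Big(\frac{s_1}{s_2}\Big)^{m-n}q(s_1). \tag{3.6}$$

If $S\cap[0,s^*]$ is nonempty, let $s_1$ and $s_2$ be its least and greatest elements. By (3.6),

$$\int_S[q']_+\,ds\le q(s_2)-q(s_1)\le(1-\rho^{-m})q^*.$$

If it is empty, the integral is zero. In both cases the integral of $[q']_+$ over $[0,\tau]\setminus S$ is at least $\rho^{-m}q^*$. Integration over $\omega$ proves (3.3).

Finally, let $m>n$. If $S$ is nonempty, put $s_0=\min S$. Then (3.6) gives

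$$\int_Su(s)^{-m}s^{n-1}ds=\int_Sq(s)\frac{ds}s\le q^*\int_{s_0}^\infty\min\Big\{1,\rho^m\Big(\frac{s_0}s\Big)^{m-n}\Big\}\frac{ds}s=q^*\,\frac{1+m\log\rho}{m-n}.$$

Integration over $\omega$ proves (3.4). □

**Theorem 3.1.** *Let $u$ be positive, continuous and convex on a convex body $X_0\subset\mathbb R^n$. There is a probability measure $\pi$ on $X_0$ such that every continuous convex $w$ with $\min w\le0$ satisfies*

$$\pi\big(|w-u|>u/t\big)\ge\frac1{2(n+1)\rho^n}. \tag{3.7}$$

*If $\eta:=(n\log\rho)^{1/3}<1/3$, there is also a probability measure $\pi'$ such that every such $w$ satisfies*

$$\pi'\big(|w-u|>u/t\big)\ge\frac{1-3\eta}{2n+1}. \tag{3.8}$$

*Proof.* Take $m=n$, and let $\pi$ be given by Lemma 3.1 for the span of the functions $\Lambda_y$. Given $w$, choose $y$ with $w(y)\le0$ and let $B$ be as in Lemma 3.2. Then

$$\rho^{-n}a(y)\le\int_B|\Lambda_y|\,d\mu\le2(n+1)a(y)\pi(B),$$

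which proves (3.7).

For (3.8), take $m=n/\eta^2$, so that $m\log\rho=\eta$. Let $c$ minimize $u$. Convexity gives $\langle\nabla u(x),x-c\rangle\ge0$, so $\Lambda_c\le n$. By (3.2), $\|\Lambda_c\|_{L^1(\mu)}\le2n$. The functions

$$\Gamma_y=\Lambda_y-\Lambda_c=m\langle\nabla u,y-c\rangle/u$$

span a space of dimension at most $n$. Let $\pi_1$ be given by Lemma 3.1 for this space, and set

$$\pi'=\frac{\mu+2n\pi_1}{2n+1}.$$

Given $w$, choose $y$ and $B$ as before and write $a=a(y)$.

**Case 1.** $a\le n/\eta$. Then (3.4) gives $\mu(X_0\setminus B)\le\eta/(1-\eta)\le3\eta$.

**Case 2.** $a>n/\eta$. Then $\|\Gamma_y\|_{L^1(\mu)}\le2a+2n\le2(1+\eta)a$. Since $|\Gamma_y|\ge[\Lambda_y]_+-n$, inequality (3.3) gives

$$\int_B|\Gamma_y|\,d\mu\ge e^{-\eta}a-n\ge(1-2\eta)a.$$

Lemma 3.1 now yields $2n\pi_1(B)\ge(1-2\eta)/(1+\eta)\ge1-3\eta$.

In either case (3.8) follows. □

**Remark 3.2.** In the setting of (1.3), take $u=f+\varepsilon$, $w=g+\varepsilon$ and $t=2n+1$. Then $\rho^n<e$, so

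$$\pi\Big(|f-g|>\frac{f+\varepsilon}{2n+1}\Big)\ge\frac1{2e(n+1)}.$$

Proposition 4.1 below shows that, for any $t$, no measure can guarantee more than $1/(2n+1)$ in Theorem 3.1. We claim no improvement of the regret bound in [1].

**Theorem 3.2.** *For all $n\ge1$ and $t>1$, we have $K_n(t)\le2(n+1)\rho^n$. If $n\log\rho<1/27$, then also*

$$K_n(t)\le\frac{2n+1}{1-3(n\log\rho)^{1/3}}.$$

*Proof.* Put $u=\varphi-\min\varphi+t\delta$ and $w=\hat\varphi-\min\varphi+t\delta$. The measure $\pi$ of Theorem 3.1 is deterministic, and $u/t\ge\delta$. By Fubini's theorem and (3.7),

$$\sup_x\mathbb P\big(|\hat\varphi(x)-\varphi(x)|>\delta\big)\ge\mathbb E\,\pi\big(|w-u|>u/t\big)\ge\frac{\mathbb P(\min w\le0)}{2(n+1)\rho^n}.$$

The second bound follows in the same way from (3.8). □

We can now return to the step (1.2).

**Theorem 3.3.** *Let a random convex model be pointwise $(\delta,\gamma)$-accurate with $\delta>0$. For $\psi=\hat\phi_0$, condition (2.2) fails with probability at most $\gamma$, and condition (2.3) fails with probability at most $K_n(t)\gamma$. Hence $(\tilde\phi,\tilde\lambda)=(\hat\phi_r(\lambda),\hat\lambda^+)$ satisfies (2.4) with probability at least $1-(K_n(t)+1)\gamma$.*

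*Proof.* Since $\hat\phi_0(z)\le\hat{\mathcal L}(x^+,z)$, condition (2.2) holds whenever the model is $\delta$-accurate at $x^+$. The function $\hat{\mathcal L}(\cdot,\lambda^+)$ is convex because $\lambda^+\ge0$. At each point it is within $\delta_+$ of $\mathcal L(\cdot,\lambda^+)$ with probability at least $1-\gamma$. Definition 3.2 therefore gives the bound for (2.3). Now apply Proposition 2.1, together with (2.1) for the model. □

## 4. Worst-Case Noise in Different Settings

We give two examples, one for each factor in Theorem 3.2. Both use piecewise linear convex functions that extend to the whole space. We then compare them with the case $\delta=0$.

### 4.1. Models with one missing piece

The first example is built on the cube, which is also the extremal configuration for the number $2n$ in quantitative Helly theorems [3].

**Proposition 4.1.** *Let $\delta>0$ and $X_0=[-t,t]^n$. There are a convex function $\varphi$ with minimum $0$ and $2n+1$ convex functions with minimum $-t\delta$ such that, at each point, at most one of the latter differs from $\varphi$ by more than $\delta$.*

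*Proof.* Let $J=\{\pm1,\dots,\pm n\}$, let $e_1,\dots,e_n$ be the standard basis, and put $e_{-i}=-e_i$. For $j\in J$, let $\ell_j(x)=t\delta(\langle e_j,x\rangle-1)$. Define

$$\varphi_0=\max_{i\in J}\ell_i,\qquad\varphi=\max\{0,\varphi_0\},\qquad\varphi_j(x)=\max\Big\{-\delta\langle e_j,x\rangle,\ \max_{i\in J\setminus\{j\}}\ell_i(x)\Big\}.$$

Then $\min\varphi=0$. The function $\varphi_0=t\delta(\|x\|_\infty-1)$ has minimum $-t\delta$. For $j\in J$, we have $\varphi_j\ge-t\delta$ on $X_0$, with equality at $te_j$.

If $\|x\|_\infty\le1$, then $\varphi(x)=0$ and $|\varphi_j(x)|\le\delta$ for every $j\in J$. If $\|x\|_\infty>1$, choose $i\in J$ with $\ell_i(x)=\varphi(x)$. For every $j\in J\cup\{0\}$ other than $i$,

$$\varphi(x)\le\varphi_j(x)\le\max\{\varphi(x),\delta\|x\|_\infty\}\le\varphi(x)+\delta.$$

This proves the claim. □

### 4.2. Conical models on a simplex

The second example rests on a random concave function whose $N$-th moment is the same at every point.

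**Proposition 4.2.** *Let $\delta>0$, let $N\ge1$ be an integer, and put*

$$\theta=\frac2{t+1},\qquad b_N=\theta^N\binom{N+n}n.$$

*On an $n$-dimensional simplex there is a random convex function $\hat\varphi$ such that $\min\hat\varphi=-t\delta$ and $\mathbb P(|\hat\varphi(x)|>\delta)\le1/b_N$ for every $x$.*

*Proof.* Use barycentric coordinates $x\in\mathbb R_+^{n+1}$, $\sum_ix_i=1$. Choose a set $I\subset\{1,\dots,n+1\}$ with $1\le|I|\le N$, giving $I$ the probability

$$\binom{N-1}{|I|-1}\Big/\binom{N+n}n.$$

These numbers sum to one by Vandermonde's identity. Given $I$, choose $v$ uniformly in the relative interior of the face with support $I$, and let

$$\chi(x)=\min_{i\in I}\frac{x_i}{v_i}.$$

This function is concave, $0\le\chi\le1$ on the simplex, and $\chi(v)=1$. We claim that

$$\mathbb E\,\chi(x)^N=\binom{N+n}n^{-1}\quad\text{for every }x. \tag{4.1}$$

Let $Q_I=\prod_{i\in I}[0,x_i]$, and write $|y|$ for the sum of the coordinates of $y$. For real $z$,

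$$e^z=\prod_{i=1}^{n+1}\Big(1+z\int_0^{x_i}e^{zy_i}dy_i\Big)=1+\sum_{I\ne\emptyset}z^{|I|}\int_{Q_I}e^{z|y|}\,dy.$$

Comparing the coefficients of $z^N$ gives

$$\frac1{N!}=\sum_{1\le|I|\le N}\frac1{(N-|I|)!}\int_{Q_I}|y|^{N-|I|}\,dy. \tag{4.2}$$

For $|I|=j$, substitute $y=sv$ with $s=|y|$. Lebesgue measure becomes $s^{j-1}ds/(j-1)!$ times the uniform law of $v$. Moreover, $y\in Q_I$ exactly when $s\le\chi(x)$. Hence

$$\int_{Q_I}|y|^{N-j}\,dy=\frac{\mathbb E[\chi(x)^N\mid I]}{N(j-1)!}.$$

Thus (4.2) reads $1=\sum_I\binom{N-1}{|I|-1}\mathbb E[\chi(x)^N\mid I]$, which is (4.1).

Set $\hat\varphi=\delta-(t+1)\delta\chi$. Its minimum is $-t\delta$, and $|\hat\varphi(x)|>\delta$ exactly when $\chi(x)>\theta$. Markov's inequality and (4.1) complete the proof. □

**Theorem 4.1.** *Let*

$$\kappa_n(t)=\max\Big\{2n+1,\ \frac{\rho^n}{\sqrt{12(n+1)}}\Big\}.$$

*For every $\delta>0$ there are a convex body in $\mathbb R^n$, a continuous convex $\varphi$ and a random convex $\hat\varphi$ on it such that*

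$$\min\varphi=0,\qquad\min\hat\varphi=-t\delta,\qquad\sup_x\mathbb P\big(|\hat\varphi(x)-\varphi(x)|>\delta\big)\le\frac1{\kappa_n(t)}. \tag{4.3}$$

*Consequently $K_n(t)\ge\kappa_n(t)$, and*

$$\lim_{t\to\infty}K_n(t)=2n+1,\qquad\lim_{n\to\infty}K_n(t)^{1/n}=\frac{t+1}{t-1}.$$

*Proof.* If $\kappa_n(t)=2n+1$, choose one of the functions in Proposition 4.1 uniformly at random.

Otherwise, take $\varphi=0$ and use Proposition 4.2. The numbers $(1-\theta)^{n+1}b_N$, $N\ge0$, are the probabilities of a negative binomial variable $Y$ with variance $(n+1)\theta/(1-\theta)^2$. Let $p^*$ be the largest of them. Adding an independent uniform variable on $[0,1]$ to $Y$ gives a density bounded by $p^*$, and such a density has variance at least $1/(12(p^*)^2)$. Thus $p^*\ge(1+12\operatorname{Var}Y)^{-1/2}$. Since $1-\theta=1/\rho$,

$$\max_{N\ge0}b_N\ge\frac{\rho^n}{\sqrt{(1-\theta)^2+12(n+1)\theta}}\ge\frac{\rho^n}{\sqrt{12(n+1)}}=\kappa_n(t).$$

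The maximum is attained at some $N\ge1$, because $b_0=1<\kappa_n(t)$. This proves (4.3). The two limits follow from Theorem 3.2. □

### 4.3. Models that are exact with high probability

The biased noise of [14, Section 4.2] leaves the objective value exact with a given probability. For convex models, this case has a smaller constant than any positive tolerance allows.

**Proposition 4.3.** *Let $\varphi$ be continuous and convex on $X_0$. If a random convex $\hat\varphi$ satisfies $\mathbb P(\hat\varphi(x)\ne\varphi(x))\le\gamma$ for all $x$, then*

$$\mathbb P(\min\hat\varphi<\min\varphi)\le(n+1)\gamma.$$

*The constant $n+1$ is best possible.*

*Proof.* A locally Lipschitz function has zero gradient almost everywhere on its zero set. Apply this to $\hat\varphi-\varphi$ and use Fubini's theorem. For $x$ in a set $D$ of full measure in the interior of $X_0$, the tangent affine function $\ell_x$ of $\varphi$ exists and lies below $\hat\varphi$ with probability at least $1-\gamma$.

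We have $\sup_{x\in D}\ell_x=\varphi$ in the interior by density, and on the boundary by convexity and continuity of $\varphi$. For $\varepsilon>0$, the compact convex sets $X_0\cap\{\ell_x\le\min\varphi-\varepsilon\}$, $x\in D$, therefore have empty intersection. By Helly's theorem, some subfamily of at most $n+1$ sets has empty intersection. Hence $\min\hat\varphi>\min\varphi-\varepsilon$ with probability at least $1-(n+1)\gamma$. Now let $\varepsilon\downarrow0$.

For sharpness, let $\varphi$ be the largest barycentric coordinate on a simplex, and obtain $\hat\varphi$ by omitting a uniformly chosen coordinate. Then $\gamma=1/(n+1)$, while the minimum always drops from $1/(n+1)$ to $0$. □

## 5. The Probability Threshold for Dual Methods

By (2.1), the multipliers and subproblem values of SALM depend on a model only through its dual function. We now determine when this information suffices.

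**Definition 5.1.** *A dual method is a possibly randomized rule whose input consists of $X_0,r,\lambda,\delta,\gamma$ and the dual functions $\hat\phi_0^1,\hat\phi_0^2,\dots$ of independent copies of a random convex model.*

### 5.1. A quantile step

Suppose that $K\ge K_n(t)$ and $\sigma:=1-(K+1)\gamma>0$. Theorem 3.2 supplies such $t$ and $K$ explicitly whenever $\gamma<1/(2n+2)$.

> **Algorithm 5.1: Quantile multiplier step.**
>
> 1. Draw $M$ independent models, and let $j=\lceil(K\gamma+\sigma/2)M\rceil$.
> 2. For $z\ge0$, let $\psi(z)$ be the $j$-th smallest of $\hat\phi_0^1(z),\dots,\hat\phi_0^M(z)$.
> 3. Return the maximum $\tilde\phi$ and a maximizer $\tilde\lambda$ of $\psi(z)-\|z-\lambda\|^2/(2r)$ over $z\ge0$.

The function $\psi$ is Lipschitz, so a maximizer exists. For $M=1$ the algorithm reproduces the multiplier of (1.2). For $M>1$, $\psi$ need not be concave, and we make no claim about the cost of the maximization.

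**Theorem 5.1.** *Let $\delta>0$, $K\ge K_n(t)$ and $\sigma>0$. For pointwise $(\delta,\gamma)$-accurate convex models, the output of Algorithm 5.1 satisfies (2.4) with probability at least $1-2e^{-M\sigma^2/2}$.*

*Proof.* If $\psi$ violates (2.3), then so do at least $j\ge(K\gamma+\sigma/2)M$ of the dual functions. If $\psi$ violates (2.2), then so do at least $M-j+1>(\gamma+\sigma/2)M$ of them. By Theorem 3.3 and Hoeffding's inequality, each event has probability at most $e^{-M\sigma^2/2}$. Proposition 2.1 gives the result. □

**Corollary 5.1.** *Suppose that $\phi_0$ attains its maximum on $\mathbb R^p_+$ and that $\gamma<1/(2n+2)$. Fix $t,K,\sigma$ as above. Let $\lambda^{k+1}$ be obtained from $\lambda^k$ by Algorithm 5.1 with $M_k$ convex models which, given the past, are independent and pointwise $(\delta_k,\gamma)$-accurate. If the deterministic sequences $\delta_k>0$ and $M_k$ satisfy*

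$$\sum_k\sqrt{\delta_k}<\infty,\qquad\sum_ke^{-M_k\sigma^2/2}<\infty,$$

*then $\lambda^k$ converges almost surely to a dual solution.*

*Proof.* Let $P$ be the proximal map $\lambda\mapsto\lambda^+$, and put $\varepsilon_k=2r\delta_k+\sqrt{2r(t+1)\delta_k}$. By Theorem 5.1 and the Borel–Cantelli lemma, almost surely

$$\|\lambda^{k+1}-P(\lambda^k)\|\le\varepsilon_k\big(1+\|P(\lambda^k)\|\big)$$

for all large $k$. The map $P$ is nonexpansive and fixes every dual solution $\lambda^*$. Hence $c_k=1+\|\lambda^*\|+\|\lambda^k-\lambda^*\|$ eventually satisfies $c_{k+1}\le(1+\varepsilon_k)c_k$. Thus the iterates are bounded and the errors are summable. A bounded proximal point sequence with summable errors in $\mathbb R^p$ converges to a solution [13, Theorem 1]. □

### 5.2. A lower bound for all dual methods

**Theorem 5.2.** *Let $\delta,r>0$ and $h=t\delta$, and suppose that $(\kappa_n(t)+1)\gamma\ge1$. There are two problems (1.1) on the same body, each with one constraint, a Slater point and a pointwise $(\delta,\gamma)$-accurate convex model, for which the following statements hold.*

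*(a) At $\lambda=0$, both problems have $\lambda^+=0$. On one of them, any given dual method misses $\phi_r(0)$ by at least $h/2$ with probability at least $1/2$.*

*(b) At $\lambda=2rh$, both problems have $\lambda^+\le rh$. On one of them, any given dual method misses $\lambda^+$ by at least $rh/2$ with probability at least $1/2$.*

*Proof.* Write $\kappa=\kappa_n(t)$, and take $X_0,\varphi,\hat\varphi$ from (4.3). With a convex function $v$ associate the problem with objective $v$ and constraint $v-h\le0$. Its dual function is

$$z\mapsto(1+z)\min v-hz,$$

which depends only on $\min v$.

The first problem has $v=\varphi$. Its model uses $\hat\varphi$ with probability $\kappa/(\kappa+1)$ and $\varphi$ otherwise. The second problem has $v\equiv-h$. Its model uses the constant $-h$ with probability $\kappa/(\kappa+1)$ and the constant $0$ otherwise.

Both problems have Slater points. At each point, both models fail with probability at most $1/(\kappa+1)\le\gamma$. Their dual functions have the same law, so the output of a dual method has the same law on both problems.

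The true dual functions are $-hz$ and $-h-2hz$. At $\lambda=0$, the exact values are $0$ and $-h$, and both exact multipliers are $0$. At $\lambda=2rh$, the exact multipliers are $rh$ and $0$. An output cannot be within less than half the distance between two targets from both of them. This proves (a) and (b). □

**Theorem 5.3.** *For $n\ge1$ and $\gamma\in[0,1]$, the following statements are equivalent.*

*(i) $\gamma<1/(2n+2)$.*

*(ii) There are a constant $C=C(n,\gamma)$ and a dual method such that, for every problem (1.1), all $\lambda$, all $r,\delta>0$ and every pointwise $(\delta,\gamma)$-accurate convex model,*

$$\mathbb P\Big(\|\tilde\lambda-\lambda^+\|\le C\big(r\delta+\sqrt{r\delta_+}\big)\Big)\ge\frac23.$$

*(iii) The same statement holds for the event $|\tilde\phi-\phi_r(\lambda)|\le C(\delta_++r\delta^2)$.*

*Proof.* Theorem 5.1 with $M\ge2\sigma^{-2}\log6$ shows that (i) implies (ii) and (iii).

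Suppose that $\gamma\ge1/(2n+2)$. Since $\kappa_n(t)\ge2n+1$, Theorem 5.2 applies for every $t>1$. Take $r=\delta=1$. Statement (ii) would imply $t/2\le C(1+\sqrt{1+t})$, and statement (iii) would imply $t/2\le2C$. Both inequalities fail for large $t$. □

**Remark 5.1.** For $0<\gamma\le(4n+6)^{-2}$, the best constant in (iii) has order

$$1+\frac n{\log(1/\gamma)}.$$

Indeed, Theorem 5.1 applies with $\rho^n=\gamma^{-1/2}$, $K=2(n+1)\rho^n$ and $\sigma\ge1/2$. Theorem 5.2 applies with $\rho^n=\gamma^{-3/2}$. In both cases $t=\coth(\frac12\log\rho)$ has the stated order.

**Remark 5.2.** The lower bound concerns dual methods and constants that are uniform over problems. It does not exclude convergence on a fixed problem for larger $\gamma$ as $\delta\to0$. Nor does it cover methods that evaluate several models at a common point, where a median tolerates every $\gamma<1/2$.

## 6. Conclusion

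For convex models, pointwise accuracy with a fixed, sufficiently high probability controls the value and the multiplier of an augmented Lagrangian step, even when failures have arbitrary size. The required probability depends on the dimension. For dual methods and positive tolerances, a problem-independent error constant exists exactly when this probability exceeds $1-1/(2n+2)$, whatever the number of constraints. The constant $K_n(t)$ has been determined exactly as $t\to\infty$, and so has its exponential growth rate in $n$. For general $n$ and $t$, our two bounds differ by a factor $O(n^{3/2})$, and we leave this gap open.
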